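# STRONG CONSISTENCY OF TRIGONOMETRIC AND POLYNOMIAL REGRESSION ESTIMATORS: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ordinary least squares fit of a trigonometric or algebraic polynomial of degree $l(n)$ to $n$ observations $y_i=f(x_i)+\eta_i$, with random design and errors of finite positive variance. No truncation, weighting or penalty is used. For a design density bounded away from zero and infinity, $L^2$-consistency for all $f\in L^2$ in probability, almost surely and in mean square are shown to be equivalent. They hold if and only if $l(n)\to\infty$ and $l(n)=o(n)$ in the trigonometric case, and if and only if $l(n)\to\infty$ and $l(n)^2=O(n)$ in the polynomial case. The convergence is uniform in the degree, which may therefore be chosen from the data. Sufficiency is deduced from a theorem on arbitrary doubling design distributions. The exact criterion is also found for densities with power-type zeros and singularities.

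2020 *Mathematics Subject Classification*: 62G08, 62G20, 41A10, 42A10.

*Key words and phrases*: least squares, strong consistency, doubling measure, weighted norm inequality.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,2,\ldots$, be independent and identically distributed with $Ey_1^2<\infty$. Write $y_i=f(x_i)+\eta_i$, where $E(\eta_i\mid x_i)=0$. We treat two cases together.

- In the *trigonometric case*, $x_i\in\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathcal P_l$ is the space of real trigonometric polynomials of degree at most $l$. We put $\theta_i=x_i$ and let $\mu$ be the law of $\theta_1$.
- In the *polynomial case*, $x_i\in[-1,1]$ and $\mathcal P_l$ is the space of algebraic polynomials of degree at most $l$. We put $\theta_i=\arccos x_i$ and let $\mu$ be the law of $\pm\theta_1$, with an independent fair sign. Functions on $[-1,1]$ are identified with even functions on $\mathbb T$.

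In both cases $\|g\|^2=Eg(x_1)^2=\int g^2\,d\mu$. We assume throughout that $\mu$ is *doubling*, that is, $\mu(2I)\le C_\mu\mu(I)$ for every arc $I$, where $2I$ is the concentric arc of twice the length. This holds in both cases if $x_1$ has a density $\varrho$ bounded away from zero and infinity. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $C_\mu$. Iterating the doubling inequality gives an integer $s\ge1$ and a number $\gamma\in(0,1]$ such that
$$
\mu(I')\le C(|I'|/|I|)^s\mu(I),\qquad \mu(I)\le C|I|^\gamma\qquad\text{for arcs } I\subset I'. \tag{1}
$$

For $z=(z_1,\ldots,z_n)$ put $\|z\|_n^2=n^{-1}\sum_{i\le n}z_i^2$. For a function $g$ we use the same notation with $z_i=g(x_i)$. Let $L_{n,l}z$ be the minimizer of $\|z-p\|_n$ over $p\in\mathcal P_l$. It is almost surely unique when $\dim\mathcal P_l\le n$, because $\mu$ has no atoms. The estimator under study is
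$$
\widehat f_{n,l}=L_{n,l}y .
$$

Popiński [18] considered errors independent of the design and $\varrho$ bounded away from zero and infinity. He proved that $\|\widehat f_{n,l}-f\|\to0$ in probability for every $f\in L^2$ if $l\to\infty$ and $l^2/n\to0$ in the trigonometric case, or $l^4/n\to0$ in the polynomial case. He also proved that $l\to\infty$ and $l/n\to0$ are necessary for consistency in mean square. (His $N$ is $2l$ and $l$, respectively.) We show that in his setting the conditions
$$
l\to\infty,\ \ l=o(n)\quad\text{(trigonometric case)},\qquad
l\to\infty,\ \ l^2=O(n)\quad\text{(polynomial case)} \tag{2}
$$
are necessary for consistency in probability for all $f\in L^2$. We also show that they are sufficient for almost sure and mean-square consistency.

Section 2 contains a deterministic inequality for the least squares fit. In Section 3 it is used to prove consistency for doubling designs, uniformly in the degree (Theorem 3.1). Section 4 gives the necessary conditions and the exact criteria (Theorem 4.2).

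The known sufficient conditions are expressed through $K(l)=\sup\{p(x)^2/\|p\|^2\}$, the supremum being over all $x$ and all nonzero $p\in\mathcal P_l$. In the two cases of [18] it has order $l$ and $l^2$. Newey [17] assumed $lK(l)/n\to0$. Matrix concentration inequalities reduced this to $K(l)\le cn/\log n$ in Cohen, Davenport and Leviatan [6], and to $K(l)\log l/n\to0$ in Belloni et al. [4] and Chen and Christensen [5]. Xu and Zhang [21] showed that for Jacobi designs the resulting power of $l$ is needed for a well-conditioned Gram matrix. Strong consistency under a second moment alone is known for modified estimators, with constrained coefficients [14] or truncated values [10]. Our results remove the logarithm for the unmodified estimator and every doubling design, in the almost sure sense.

Under (2) the design may leave gaps much longer than $1/l$, so we do not try to bound the smallest eigenvalue of the Gram matrix. Instead we bound the least squares projection in a weighted norm whose weight is large near the gaps. The idea of proving weighted estimates above a random minimal radius comes from stochastic homogenization [2], [3], [9]. Commutators and weighted inequalities were applied to orthogonal polynomials in the Steklov problem; see [1] and its references.

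We use the following classical facts. The $A_2$ constant of a weight $\omega$ on a circle is $\sup_I|I|^{-2}\int_I\omega\int_I\omega^{-1}$. The Hardy–Littlewood maximal operator $\mathcal M$ and the maximal truncated conjugate function operator are bounded on $L^2(\omega)$, with norms controlled by this constant [11], [16]. Kolmogorov's inequality states that
$$
|I|^{-1}\int_I(\mathcal Mh)^{1/2}\le C\Big(|I|^{-1}\int|h|\Big)^{1/2}.
$$
These statements do not depend on the length of the circle. By the Fejér–Riesz theorem, a strictly positive trigonometric polynomial of degree at most $l$ equals $|G(e^{i\theta})|^2$, where $G$ is a polynomial of degree at most $l$ without zeros in the closed unit disc.

Finally, put $b=s+5$ and $l'=\lfloor l/b\rfloor+1$. The Jackson kernel $J_l(\theta)=[\sin(l'\theta/2)/(l'\sin(\theta/2))]^{2b}$ has degree at most $l$ and satisfies
$$
J_l(\theta)\ge c\quad(|\theta|\le1/l),\qquad 0\le J_l(\theta)\le C(1+l|\theta|)^{-2b}\quad(|\theta|\le\pi). \tag{3}
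$$

## 2. A weighted inequality for the least squares fit

Let $M\ge8$ be a power of $2$, and rescale $\mathbb T$ to $\mathbb R/M\mathbb Z$. We write $|u-v|$ for the distance on this circle, $\langle u-v\rangle=1+|u-v|$, and $I(u,r)=\{v:|u-v|\le r\}$. The arcs $I_j=[j,j+1)$ are called *cells*. Put $\mu_j=\mu(I_j)$, and $\bar\mu(u)=\mu_j$ for $u\in I_j$. By (1),
$$
\mu_i\le C\langle i-j\rangle^s\mu_j,\qquad \mu_j\ge cM^{-s}. \tag{4}
$$

Let $\nu$ be a positive measure with finite support. Call $I_j$ *good* if $\nu(I_j)\ge\mu_j/16$. Suppose that for each $j$ we are given an integer $m_j\ge1$ such that at most $m_j$ of the cells $I_{j+1},\ldots,I_{j+4m_j}$ are not good. With the constant $a$ of the next lemma, define
$$
U_j=2^{am_j}+\nu(I_j)/\mu_j,\qquad W(u)=\sum_jU_j\langle u-j\rangle^{-2}.
$$

The first lemma uses Bernstein's inequality in the manner of the Logvinenko–Sereda theory (compare [13]).

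**LEMMA 2.1.** *There are $\varepsilon\in(0,1/(2\pi)]$ and $a\ge2$, depending only on $C_\mu$, such that every real trigonometric polynomial $p$ of degree at most $\varepsilon M$ satisfies, for all $u$,*
$$
\bar\mu(u)p(u)^2\le CW(u)\int p(v)^2\langle u-v\rangle^{-3}\,d\nu(v). \tag{5}
$$

*Proof.* Regard $p$ as a periodic function on $\mathbb R$. In this proof distances are taken on $\mathbb R$, where they are at least as large as on the circle. The frequencies of $p$ lie in $[-\tau,\tau]$, where $\tau=2\pi\varepsilon\le1$.

Fix $u$ and put $\Phi(v)=(1+\tau|v-u|)^{-b}$. If $\psi$ is a Schwartz function whose Fourier transform equals $1$ on $[-1,1]$, then $p'=p*\tau^2\psi'(\tau\,\cdot)$. Since $\Phi(v)\le\Phi(v')(1+\tau|v-v'|)^b$, iteration gives
$$
\sup|\Phi p^{(m)}|\le(C_1\tau)^m\sup|\Phi p|,
$$
with $C_1$ depending only on $b$.

Let $|\Phi p|$ attain its maximum at $v_0\in I_j$, and put $m=m_j$. At least $m$ of the cells $I_{j+2},I_{j+4},\ldots,I_{j+4m}$ are good. In each of $m$ such cells choose an atom of $\nu$ at which $|p|$ is least. The chosen points $v_1<\cdots<v_m$ are at least $1$ apart and lie in $[v_0,v_0+5m]$. On this interval $\Phi\ge6^{-bm}\Phi(v_0)$. Lagrange's formula with remainder gives
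$$
|p(v_0)|\le\sum_{k=1}^m\frac{(5m)^{m-1}}{(k-1)!\,(m-k)!}|p(v_k)|+\frac{(5m)^m}{m!}(6^bC_1\tau)^m|p(v_0)|.
$$
Choose $\varepsilon$ so that $5e\,6^bC_1\tau\le1/2$. Then $|p(v_0)|\le2(10e)^m|p(v_k)|$ for some $k$, and hence
$$
|p(u)|\le\Phi(v_0)|p(v_0)|\le C(10e)^m\langle u-j\rangle^{-b}|p(v_k)|.
$$

Let $v_k\in I_i$, so that $\langle u-i\rangle\le5^m\langle u-j\rangle$. By (4), for a suitable $a$,
$$
\bar\mu(u)p(u)^2\le C2^{am}\langle u-j\rangle^{-2}\langle u-i\rangle^{-3}\mu_ip(v_k)^2 .
$$
Since $\mu_ip(v_k)^2\le16\int_{I_i}p^2\,d\nu$, this proves (5). ∎

The next lemma concerns the kernel
$$
\Gamma(u)=\frac1{M(1-e^{2\pi iu/M})}=\frac{1+i\cot(\pi u/M)}{2M}
$$
of the Riesz projection. It satisfies $|\Gamma(u)|\le C/|u|$ and $|\Gamma'(u)|\le C/|u|^2$. Let $R$ be a $\frac14$-Lipschitz function with values in $[1,M/4]$, and let $h$ be positive and continuous. Put
$$
h_r(u)=\int\frac{r\,h(v)}{(r+|u-v|)^2}\,dv,\qquad V(u)=\sup_{r\ge R(u)}h_r(u).
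$$
Then $V\le C\mathcal Mh$. Moreover,
$$
V(v)\le4\langle u-v\rangle^2V(u),\qquad
\Big|\log\frac{V(v)}{V(u)}\Big|\le\frac{4|u-v|}{R(u)}\quad\text{if }|u-v|\le R(u). \tag{6}
$$
The first inequality holds for all $u,v$, and follows by comparing the kernels of $h_r(v)$ and $h_{r+|u-v|}(u)$. For the second, write $V(u)=\sup_{r\ge0}h_{R(u)+r}(u)$. The logarithm of the kernel of $h_{R(u)+r}(u)$ has $u$-derivative at most $3/R(u)$ in modulus, and $R\ge\frac34R(u)$ on $I(u,R(u))$.

**LEMMA 2.2.** *Let $\sigma_1,\sigma_2$ be positive measures, with $\sigma_2$ absolutely continuous, such that $\sigma_k(I(u,r))\le Qr$ for $k=1,2$, all $u$ and all $r\ge R(u)$. Let $0<\alpha\le1/4$ and $w=V^\alpha$. Then for bounded functions $\varphi,\psi$,*
$$
\Big|\iint\Gamma(u-v)(w(u)-w(v))\varphi(u)\psi(v)\,d\sigma_1(u)\,d\sigma_2(v)\Big|
\le CQ\alpha\|\varphi\|_{L^2(w\sigma_1)}\|\psi\|_{L^2(w\sigma_2)},
$$
*where $C$ is an absolute constant.*

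*Proof.* On the set $|u-v|\le R(u)$, (6) bounds the kernel by $C\alpha(w(u)w(v))^{1/2}/R(u)$. On this set $\frac34R(u)\le R(v)\le\frac54R(u)$. Hence the function $\mathbf 1_{\{|u-v|\le R(u)\}}/R(u)$ has integral at most $CQ$ in each variable separately. Schur's test gives the required bound for this part of the integral.

For the remaining part, we first show that the weights $V^\beta$, $|\beta|\le1/2$, have $A_2$ constants bounded by an absolute constant. We follow Coifman and Rochberg [7]. Let $I$ be an arc of length $r_0$, and let $u_0\in I$. If $r_0\le R(u_0)$, then $V\le e^4V(u_0)$ on $I$.

Otherwise put $I'=I(u_0,2r_0)$. For $u\in I$ and $v\notin I'$, the kernel of $h_r(u)$ is at most nine times that of $h_{\max(r,r_0)}(u_0)$. Therefore
$$
V\le C\mathcal M(h\mathbf 1_{I'})+9V(u_0)\quad\text{on } I,
\qquad r_0^{-1}\int_{I'}h\le9V(u_0).
$$
Using Kolmogorov's inequality, we obtain in both cases $|I|^{-1}\int_IV^{1/2}\le CV(u_0)^{1/2}$ for every $u_0\in I$. Jensen's inequality now gives the assertion about $V^\beta$.

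Put $\Gamma_R(u,v)=\Gamma(u-v)\mathbf 1_{\{|u-v|>R(u)\}}$ and
$$
\mathcal B(\varphi,\psi)=\iint\Gamma_R(u,v)\varphi(u)\psi(v)\,d\sigma_1(u)\,d\sigma_2(v).
$$
We claim that
$$
|\mathcal B(\varphi,\psi)|\le CQ\|\varphi\|_{L^2(V^{-\beta}\sigma_1)}\|\psi\|_{L^2(V^\beta\sigma_2)},\qquad|\beta|\le1/2. \tag{7}
$$

Let $\Delta_u=I(u,R(u)/4)$ and
$$
\widetilde\varphi(u')=\int\varphi(u)\frac{\mathbf 1_{\Delta_u}(u')}{|\Delta_u|}\,d\sigma_1(u).
$$
Let $\varphi^\#$ be the same expression with $|\varphi|$ in place of $\varphi$. Define $\widetilde\psi$ and $\psi^\#$ likewise, using $\sigma_2$. If $u'\in\Delta_u$, then $|R(u')-R(u)|\le R(u)/16$ and $u\in I(u',R(u'))$. So for $\varphi=1$ the last integral is at most $3Q$. The Cauchy–Schwarz inequality and (6) give
$$
\|\varphi^\#\|_{L^2(V^{-\beta})}\le CQ^{1/2}\|\varphi\|_{L^2(V^{-\beta}\sigma_1)},\qquad
\|\psi^\#\|_{L^2(V^{\beta})}\le CQ^{1/2}\|\psi\|_{L^2(V^{\beta}\sigma_2)}.
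$$

For $u'\in\Delta_u$, $v'\in\Delta_v$ and $r=R(u')+R(v')$ we have
$$
|\Gamma_R(u,v)-\Gamma_R(u',v')|\le\frac{Cr}{(r+|u'-v'|)^2}.
$$
Indeed, if $|u'-v'|\ge4r$, neither kernel is cut off and the bound for $\Gamma'$ applies. Otherwise each term is at most $C/r$, because $|u-v|>R(u)$ implies $R(v)\le\frac54|u-v|$, and similarly for $u',v'$.

Averaging over $u'$ and $v'$ yields
$$
|\mathcal B(\varphi,\psi)|\le\int|\widetilde\varphi|\,\Gamma^*\widetilde\psi+C\int\varphi^\#\mathcal M\psi^\#+C\int\psi^\#\mathcal M\varphi^\#,
$$
where $\Gamma^*$ is the maximal truncated convolution with $\Gamma$. The weighted inequalities quoted in Section 1 now prove (7).

We finish with the analytic device of Coifman, Rochberg and Weiss [8]. The function $F(\zeta)=\mathcal B(V^\zeta w^{1/2}\varphi,V^{-\zeta}w^{1/2}\psi)$ is entire. By (7) with $\beta=2\operatorname{Re}\zeta$,
$$
|F(\zeta)|\le CQ\|\varphi\|_{L^2(w\sigma_1)}\|\psi\|_{L^2(w\sigma_2)}\qquad(|\zeta|\le1/4).
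$$
The part of our integral over $|u-v|>R(u)$ equals $F(\alpha/2)-F(-\alpha/2)$. Schwarz's lemma, applied to $F(\zeta)-F(-\zeta)$, supplies the factor $\alpha$. ∎

We shall twice use the following observation. If $\omega_j\ge0$ and $\sum_{|j-u|\le r}\omega_j\le Qr$ for all $r\ge r_0\ge1$, then
$$
\int_{I(u,r)}\sum_j\omega_j\langle v-j\rangle^{-2}\,dv\le CQr\qquad(r\ge r_0). \tag{8}
$$
Indeed, the terms with $|j-u|\le2r$ contribute at most $CQr$. For $k\ge1$, those with $2^kr<|j-u|\le2^{k+1}r$ contribute at most $CQ2^{-k}$.

**LEMMA 2.3.** *Let $\varepsilon M/2<l\le\varepsilon M$. Let $R\ge1$ be a $\frac14$-Lipschitz function such that*
$$
\sum_{|j-u|\le r}U_j\le C_0r\qquad\text{for all }u\text{ and all }r\ge R(u). \tag{9}
$$
*Let $z$ be a real function on the support of $\nu$, and let $p$ minimize $\int(z-p)^2d\nu$ among trigonometric polynomials of degree at most $l$. Then*
$$
\Big(\int p^2\,d\mu\Big)^2\le C_2\int p^2\,d\nu\int z^2\,\mathcal M(R^{q_*})\,d\nu,
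$$
*where $q_*\ge2$ and $C_2$ depend only on $C_0$ and $C_\mu$.*

*Proof.* Constants in this proof may depend on $C_0$. By (8) and (9), $\int_{I(v,r)}W\le CrR(v)$ for all $r\ge1$. Hence $\int W(u)\langle u-v\rangle^{-3}du\le CR(v)$. The right side of (5) varies by a bounded factor on each cell, so
$$
\int p^2\,d\mu\le\sum_j\mu_j\sup_{I_j}p^2\le C\int p^2R\,d\nu .
$$
By the Cauchy–Schwarz inequality it suffices to prove
$$
\int p^2R^2\,d\nu\le C\int z^2\mathcal M(R^{q_*})\,d\nu. \tag{10}
$$
If $\max R>M/4$, then $\min R\ge\frac12\max R$, and (10) follows from $\int p^2d\nu\le\int z^2d\nu$. We may thus assume $R\le M/4$.

Following Mastroianni and Totik [15], we replace $1/\bar\mu$ by a polynomial. By (3) and (4), the trigonometric polynomial
$$
\int J_l(2\pi(u-v)/M)\,\bar\mu(v)^{-1}\,dv
$$
lies between $c/\bar\mu(u)$ and $C/\bar\mu(u)$. Write it as $|G(\xi)|^2$, where $\xi=e^{2\pi iu/M}$, by the Fejér–Riesz theorem. Put
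$$
\chi=\xi^l/G(\xi),\qquad \Theta=\xi^{2l+1}\overline{G(\xi)}/G(\xi).
$$
Then $c\bar\mu\le|\chi|^2\le C\bar\mu$, and $\Theta$ is a finite Blaschke product.

A function $g$ in the Hardy space $H^2$ is orthogonal to $\Theta H^2$ exactly when $gG$ is a polynomial of degree at most $2l$. Thus $\mathcal K=H^2\ominus\Theta H^2$ consists of the products of $\chi$ with the complex trigonometric polynomials of degree at most $l$. The orthogonal projection of $L^2(du)$ onto $\mathcal K$ is $\Pi=\Pi_+-\Theta\Pi_+\overline\Theta$, where $\Pi_+$ is the Riesz projection.

Let $\alpha\in(0,1/4]$ be a constant to be chosen. Take $q_*=2/\alpha$, $h=R^{q_*}$, $w=V^\alpha$ and $g=\chi p$. Since $\Pi g=g$,
$$
(wg-\Pi(wg))(u)=\int\Gamma(u-v)(w(u)-w(v))\big(1-\Theta(u)\overline{\Theta(v)}\big)g(v)\,dv. \tag{11}
$$
As $w$ is Lipschitz, both sides are continuous, so (11) holds at every point.

Put $\sigma_1=|\chi|^{-2}\nu$ and $d\sigma_2=W\,du$. We have $\sigma_1(I_j)\le CU_j$. By (8) and (9), both measures therefore satisfy the hypothesis of Lemma 2.2 with $Q\le C$.

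The normal equations say that $\chi(p-z)$ is orthogonal to $\mathcal K$ in $L^2(\sigma_1)$. Consequently,
$$
\int(p-z)pw\,d\nu=\int\overline{\chi}\,(p-z)\,\big(wg-\Pi(wg)\big)\,d\sigma_1 .
$$
Put $X^2=\int p^2w\,d\nu$ and $Z^2=\int z^2w\,d\nu$. Insert (11) and apply Lemma 2.2 twice, with $\psi=g/W$ and $\psi=\overline\Theta g/W$. This gives
$$
X^2-XZ\le C\alpha(X+Z)\Big(\int\frac{|g|^2w}{W}\,du\Big)^{1/2}.
$$
By (6), $w(u)\le2\langle u-v\rangle w(v)$. Hence (5) bounds the last integral by $CX^2$, and
$$
X^2-XZ\le C\alpha(X+Z)X
$$
with $C$ independent of $\alpha$. Fix $\alpha$ so that $C\alpha\le1/2$. Then $X\le3Z$.

Finally, $V(u)\ge h_{R(u)}(u)\ge c(3R(u)/4)^{q_*}$, so $w\ge cR^2$. Also $w\le C\mathcal Mh$, since $\mathcal Mh\ge1$. This proves (10). ∎

## 3. Strong and mean-square consistency for square-integrable regression functions

Given $A>0$ and an integer $B\ge0$, call a degree $l\ge1$ *admissible for $n$* if $\dim\mathcal P_l\le n$ and the following holds: there is a set of at most $B$ points of $\mathbb T$ such that every arc of length $1/l$ missing this set has $\mu$-measure at least $A/n$.

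We shall choose $A$ in terms of $C_\mu$ alone. Its independence of $B$ is what will allow an arbitrary constant in the condition $l^2=O(n)$. Constants denoted by $C_B$ may depend on $B$ and $C_\mu$.

Let $(x_i,z_i)$ be independent and identically distributed with $Ez_1^2<\infty$. Let $t$ be a large power of $2$, and let $n$ range over $t\le n<2t$. Denote by $M(l)$ the least power of $2$ that is at least $l/\varepsilon$. Let $\mathcal L_t$ be the set of all $M(l)$ with $l$ admissible for one of these $n$.

Fix $M\in\mathcal L_t$ and use the cells of Section 2. Observation $i$ *falls in* $I_j$ if $\theta_i\in I_j$ or, in the polynomial case, if one of $\pm\theta_i$ lies in $I_j$. Let $\lambda_j/t$ be the probability of this event. Thus $\lambda_j=t\mu_j$ in the trigonometric case and $\lambda_j=2t\mu_j$ in the polynomial case.

Call $I_j$ *light* if $\lambda_j<A_0$. The constant $A_0$ will be fixed in Lemmas 3.2 and 3.3, and the constants $c,C$ do not depend on it.

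Each cell lies in a concentric arc whose length before rescaling is $1/l$ and whose measure is at most $C\mu_j$. A point belongs to at most $C$ of these arcs. So with $A=CA_0$, at most $B_0=CB$ cells are light. Put $\lambda_*(M)=\min_j\lambda_j$. For large $t$ we have
$$
\#\{\text{light cells}\}\le\frac M8,\qquad M\le\frac{Ct}{A_0},\qquad
\lambda_*(M)\ge\frac1{C_B},\qquad\sum_{M\in\mathcal L_t}\lambda_*(M)^{-1/2}\le C_B. \tag{12}
$$
For the first bound, note that by (4) no cell is light if $M<8B_0$ and $t$ is large. The second follows from the first and $\sum_j\lambda_j\le2t$. The third follows from (4), since every cell is within distance $B_0$ of one that is not light. The fourth holds because $\lambda_*$ at least doubles when $M$ is halved.

Let $n_-$ and $n_+-n_-$ be Poisson variables with means $t/2$ and $7t/2$, independent of each other and of the data. The event
$$
\Omega_t=\{t/4\le n_-\le t,\ n_+\ge2t\}
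$$
has probability at least $1-Ce^{-ct}$.

Let $N_j^\pm$ count the observations $i\le n_\pm$ that fall in $I_j$. Let $H_j$ be the sum of $z_i^2$ over the observations $i\le n_+$ that fall in $I_j$. The triples $(N_j^-,N_j^+,H_j)$ are independent, except that in the polynomial case a cell and its mirror image have the same triple.

Call $I_j$ *sparse* if $N_j^-<\lambda_j/16$, and *abnormal* if it is sparse or $N_j^+>32\lambda_j$. Chernoff's bounds give
$$
P(I_j\text{ is sparse})\le e^{-c\lambda_j},\qquad P(N_j^+>r)\le e^{-r}\quad(r\ge32\lambda_j). \tag{13}
$$

A *scale of type* $(q,D)$ is a family of random variables
$$
S_j=\sup\big(\{1\}\cup\{2^k:k\ge1,\ \mathcal E_{j,k}\text{ occurs}\}\big),
$$
where the events $\mathcal E_{j,k}$ have three properties:

1. $\mathcal E_{j,k}$ is determined by the counts $N_i^\pm$ with $|i-j|\le2^{k+1}$.
2. It occurs only if one of these cells $I_i$ is abnormal.
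3. $P(\mathcal E_{j,k})\le D2^{-qk}$.

**LEMMA 3.1.** *For all $a,q\ge1$ there are $q'=q'(a,q)$ and $D'=D'(a,q)\ge1$ with the following property. If $S$ is a scale of type $(q',D)$ with $D\ge1$, then there is a scale $S'$ of type $(q,D')$ such that*
$$
\sum_{|i-j|\le r}S_i^a\le54Dr\qquad\text{for all }j\text{ and all }r\ge S'_j .
$$

*Proof.* For $k\ge0$ and $m\ge1$, let $Y_{j,k,m}$ be the number of indices $i$ with $|i-j|\le2^k$ for which $\mathcal E_{i,m}$ occurs. Put $u_{k,m}=24D2^{k-(a+1)m}$. Define $S'$ by the events
$$
\mathcal E'_{j,v}=\bigcup_{\max(k,m)+1=v}\{Y_{j,k,m}>u_{k,m}\}.
$$
They have properties 1 and 2.

Let $r\ge S'_j$, and choose $k$ with $r\le2^k<2r$. Then $Y_{j,k,m}\le u_{k,m}$ for all $m$, so
$$
\sum_{|i-j|\le r}S_i^a\le3\cdot2^k+\sum_{m\ge1}2^{am}u_{k,m}\le54Dr .
$$

To verify property 3, take $q'=a+1+(q+1)(2a+4)$. Writing $Y=Y_{j,k,m}$ and $u=u_{k,m}$, we have $EY\le\frac u8\,2^{-(q'-a-1)m}$. If $m\ge k/(2a+4)$, Markov's inequality gives $P(Y>u)\le2^{-(q+1)\max(k,m)}$.

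If $m<k/(2a+4)$, we argue as in Janson [12]. By property 1 and greedy colouring, the indices $i$ can be split into $g\le C2^m$ classes such that the events in one class depend on disjoint sets of independent variables. Hölder's inequality gives $Ee^{Y/g}\le e^{(e-1)EY/g}$. Therefore
$$
P(Y>u)\le e^{-u/(2g)}\le\exp(-c2^{k/2}).
$$
Since $\mathcal E'_{j,v}$ is a union of at most $2v$ such events, property 3 follows. ∎

Let $F_M$ be the event that more than $M/8$ cells $I_j$ are not light and yet receive fewer than $\lambda_j/16$ of the first $t/4$ observations.

**LEMMA 3.2.** *Let $A_0$ be sufficiently large in terms of $C_\mu$. For large $t$ and each $M\in\mathcal L_t$ there is a scale $S''$ of type $(8s+17,C)$, not depending on the $z_i$, such that on $\Omega_t\setminus F_M$,*
$$
\|L_{n,l}z\|^4\le C_B\|L_{n,l}z\|_n^2\cdot\frac1t\sum_jS''_jH_j
$$
*for all $t\le n<2t$ and all admissible $l$ with $M(l)=M$.*

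*Proof.* Let $\mathcal E_{j,k}$ be the union of the following two events:

- $4k\le M$, and more than $k/2$ of the cells $I_{j+1},\ldots,I_{j+4k}$ are sparse and not light;
- $N_j^+>2^{k+4}\max(A_0,\lambda_j)$.

Among more than $k/2$ distinct cells, more than $k/4$ have independent counts. Hence (13) gives
$$
P(\mathcal E_{j,k})\le2^{4k}e^{-cA_0k/4}+e^{-2^kA_0}.
$$
For any prescribed $q_0$, these events thus define a scale $S$ of type $(q_0,1)$ once $A_0$ is large enough.

In the trigonometric case put $\nu=t^{-1}\sum_{i\le n}\delta_{\theta_i}$ and $z(\theta_i)=z_i$. In the polynomial case put $\nu=t^{-1}\sum_{i\le n}(\delta_{\theta_i}+\delta_{-\theta_i})$ and $z(\pm\theta_i)=z_i$. In both cases $p=L_{n,l}z$ is a trigonometric least squares fit as in Lemma 2.3. In the polynomial case this is so because the normal equations for the sines hold by symmetry.

Work on $\Omega_t\setminus F_M$. A cell that is neither sparse nor light is good, and at most $M/4$ cells are sparse or light. Let $m_j$ be the least $m\ge1$ such that at most $m$ of $I_{j+1},\ldots,I_{j+4m}$ are sparse or light. Then $m_j\le M/4$.

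Suppose that $m_j=k+1\ge2$. If $\mathcal E_{j,k}$ occurs, then $2^{m_j}\le2S_j$. Otherwise more than $k/2$ of $I_{j+1},\ldots,I_{j+4k}$ are light. In that case $k<2B_0$, and $I_j$ is within distance $8B_0$ of a light cell.

The second event in the definition of $\mathcal E_{j,k}$ gives
$$
\nu(I_j)/\mu_j\le2N_j^+/\lambda_j\le64S_j\max(1,A_0/\lambda_j).
$$
For a light cell this is at most $S_j^2+C_B$. Altogether,
$$
U_j\le CS_j^a+\delta_j,
$$
with deterministic numbers $\delta_j\ge0$ satisfying $\sum_j\delta_j\le C_B$.

Apply Lemma 3.1 to $S$ with exponent $a$. We obtain a scale $S'$ of type $(q_1,D')$, where $q_1$ is specified below. Put
$$
R(u)=1+\sum_j\delta_j+\max_j\big(S'_j-|u-j|/4\big)_+ .
$$
This function is $\frac14$-Lipschitz, and $R\ge S'_j$ on $I_j$. For $u\in I_j$ and $r\ge R(u)$,
$$
\sum_{|i-u|\le r}U_i\le C\sum_{|i-j|\le2r}S_i^a+r\le C_0r .
$$
Here $C_0$ does not depend on $q_0$, $q_1$, $A_0$ or $B$. So Lemma 2.3 applies, with an exponent $q_*$ depending only on $C_\mu$. We now fix, in this order,
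$$
q_1=q'(q_*+2,\,8s+17),\qquad q_0=q'(a,q_1),
$$
and the lower bound for $A_0$.

A second application of Lemma 3.1, to $S'$ with exponent $q_*+2$, gives a scale $S''$ of type $(8s+17,C)$ with
$$
\sum_{|i-j|\le r}(S'_i)^{q_*+2}\le CS''_j\,r\qquad(r\ge1).
$$
The definition of $R$ implies $R(v)^{q_*}\le C_B\sum_i(S'_i)^{q_*+2}\langle v-i\rangle^{-2}$. Also, $R$ varies by a bounded factor over unit distances. By (8), therefore, $\mathcal M(R^{q_*})\le C_BS''_j$ on $I_j$. Since $\int_{I_j}z^2d\nu\le H_j/t$ and $\int p^2d\nu\le4\|p\|_n^2$, the assertion follows from Lemma 2.3. ∎

**LEMMA 3.3.** *Let $Y_M$ be the maximum of $\|L_{n,l}z\|^2$ over $t\le n<2t$ and admissible $l$ with $M(l)=M$. If $A_0$ is sufficiently large in terms of $C_\mu$, then for large $t$,*
$$
\sum_{M\in\mathcal L_t}E\big[\mathbf 1_{F_M}(1+Y_M)\big]\le C(1+Ez_1^2)\exp(-ct^{1/(s+1)}).
$$

*Proof.* Define $F_M^{(i)}$ like $F_M$, but with observation $i$ omitted. Then $F_M\subset F_M^{(i)}$.

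On $F_M^{(i)}$ there is a family of more than $M/16$ cells, none light and no two of them mirror images, which together receive fewer than $\lambda/16$ observations. Here $\lambda$ is the sum of their $\lambda_j$. For a fixed family, this count is binomial with mean at least $\lambda/8$. Moreover $\lambda\ge A_0M/16$, and $\lambda\ge ctM^{-s}$ by (4). Hence
$$
P(F_M^{(i)})\le2^M\exp(-cA_0M-ctM^{-s}). \tag{14}
$$

Let $d=\dim\mathcal P_{\lfloor\varepsilon M\rfloor}$, so that $d\le M$. For a block of $d$ design points, let $\Lambda\ge1$ be the sum of the supremum norms of the fundamental Lagrange polynomials. In the trigonometric and polynomial cases respectively, the $k$th of these norms is at most
$$
\prod_{j\ne k}\Big|\sin\frac{\theta_k-\theta_j}2\Big|^{-1},
\qquad
\prod_{j\ne k}\Big|\sin\frac{\theta_k-\theta_j}2\,\sin\frac{\theta_k+\theta_j}2\Big|^{-1}.
$$
By (1), $\int|\sin((\theta-\theta')/2)|^{-\gamma/2}d\mu(\theta')\le C$ for all $\theta$. Conditioning on $\theta_k$ and using the Cauchy–Schwarz inequality, we get $E\Lambda^{\gamma/4}\le C^M$.

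For large $A_0$, (12) lets us choose $\lceil16/\gamma\rceil$ disjoint blocks among the first $t$ observations, none containing observation $i$. Let $\Lambda_i$ be the least of the corresponding values of $\Lambda$. A minimum is at most the geometric mean, so independence gives $E\Lambda_i^4\le C^M$.

Since $\|L_{n,l}z\|_n\le\|z\|_n$, interpolation gives
$$
Y_M\le\big(\min_{i<2t}\Lambda_i\big)^2\sum_{i<2t}z_i^2\le\sum_{i<2t}\Lambda_i^2z_i^2 .
$$
The pair $(\Lambda_i,F_M^{(i)})$ is independent of $z_i$. Thus
$$
E[\mathbf 1_{F_M}Y_M]\le2t\,Ez_1^2\;C^M\max_iP(F_M^{(i)})^{1/2}.
$$
By (14), for large $A_0$ this is at most $2tEz_1^2\exp(-2M-ctM^{-s})$, and $P(F_M)$ is at most the same exponential. Since $M+tM^{-s}\ge t^{1/(s+1)}$, summation over $M$ completes the proof. ∎

We now fix $A_0$, and hence $A$. Let $\mathcal E''_{j,k}$ be the events defining the scale $S''$ at level $M$. Put
$$
T_{M,k}=\frac1t\sum_j\mathbf 1_{\mathcal E''_{j,k}}H_j,\qquad
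T_t=\frac2t\sum_{i\le n_+}z_i^2+\sum_{M\in\mathcal L_t}\sum_{k\ge1}2^kT_{M,k}.
$$
Then $t^{-1}\sum_jS''_jH_j\le T_t$ for every $M\in\mathcal L_t$.

**LEMMA 3.4.** *For large $t$ we have $ET_t\le C_BEz_1^2$. Moreover, as $t\to\infty$ through the powers of $2$, $\limsup T_t\le C_BEz_1^2$ almost surely.*

*Proof.* By property 2, (4) and (13),
$$
P(\mathcal E''_{j,k})\le C2^k\exp(-c\lambda_j2^{-sk})\le C2^{(8s+1)k}\lambda_j^{-8}.
$$
Multiplying this by the bound in property 3 and taking fourth roots, we obtain
$$
P(\mathcal E''_{j,k})^{1/2}\le C2^{-4k}\lambda_j^{-2}.
$$

For $m=1,2$, let $e_{j,m}$ be the conditional mean of $z_1^{2m}$ given that observation $1$ falls in $I_j$. Then $\sum_j\lambda_je_{j,m}\le2tEz_1^{2m}$. By (12), $E(N_j^+)^{2m}\le C_B\lambda_j^{2m}$. Conditioning on all the counts and applying the Cauchy–Schwarz inequality gives
$$
E\big[\mathbf 1_{\mathcal E''_{j,k}}H_j^m\big]\le e_{j,m}E\big[\mathbf 1_{\mathcal E''_{j,k}}(N_j^+)^m\big]\le C_B2^{-4k}\lambda_j^{m-2}e_{j,m}.
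$$
Each summand of $T_{M,k}$ is independent of all but $C2^k$ of the others. Consequently,
$$
ET_{M,k}\le\frac{C_B2^{-4k}}{\lambda_*(M)^2}Ez_1^2,\qquad
\operatorname{Var}T_{M,k}\le\frac{C_B2^{-3k}}{\lambda_*(M)}\,\frac{Ez_1^4}t .
$$
The first term of $T_t$ has mean $8Ez_1^2$ and variance $16Ez_1^4/t$. Summing means and standard deviations with the help of (12), we find
$$
ET_t\le C_BEz_1^2,\qquad\operatorname{Var}T_t\le C_BEz_1^4/t. \tag{15}
$$

The fourth moment is removed by the usual truncation from the strong law of large numbers. Let $T'_t$ be $T_t$ computed from the variables $z_i\mathbf 1_{\{z_i^2\le t\}}$. With sums over the powers of $2$,
$$
\sum_tP(T_t\ne T'_t)\le\sum_t4tP(z_1^2>t)<\infty,\qquad
\sum_t\frac1tE\big[z_1^4\mathbf 1_{\{z_1^2\le t\}}\big]\le2Ez_1^2 .
$$
By (15), Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $T'_t-ET'_t\to0$ and $T_t=T'_t$ for all large $t$. ∎

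These lemmas lead to the main sufficiency result.

**THEOREM 3.1.** *Let $\mu$ be doubling. There is a constant $A$, depending only on $C_\mu$, such that the following holds for every $B$. Suppose that $Ey_1^2<\infty$, and let $l_n^-\to\infty$ and $l_n^+=o(n)$ be sequences of positive integers. Then*
$$
\max\big\{\|\widehat f_{n,l}-f\|^2:\ l_n^-\le l\le l_n^+,\ l\text{ admissible for }n\big\}\longrightarrow0
$$
*almost surely and in expectation. An empty maximum is taken to be zero.*

*Proof.* Fix $\delta\in(0,1)$ and choose $p_0\in\bigcup_l\mathcal P_l$ with $\|f-p_0\|\le\delta$. Put $z_i=y_i-p_0(x_i)$. Then $Ez_1^2\le E\eta_1^2+1$, and $\widehat f_{n,l}=p_0+L_{n,l}z$ for $l\ge\deg p_0$.

Write $\eta_i=\eta'_i+\eta''_i$, where
$$
\eta_i'=\eta_i\mathbf 1_{\{|\eta_i|\le K\}}-E\big(\eta_i\mathbf 1_{\{|\eta_i|\le K\}}\mid x_i\big)
$$
and $K$ is so large that $E(\eta_1'')^2\le\delta^2$. The spaces $\mathcal P_l$ are nested, so for large $n$ and $l\le l_n^+$,
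$$
\|L_{n,l}z\|_n\le Z_n:=\|f-p_0\|_n+\|\eta''\|_n+\|L_{n,l_n^+}\eta'\|_n .
$$
The last term is at most $2K$. Condition on the design, and apply Hoeffding's inequality on a $\frac12$-net of the unit sphere in the range of the projection. This gives
$$
P\big(\|L_{n,l_n^+}\eta'\|_n>\delta\big)\le5^{2l_n^++1}\exp\big(-n\delta^2/(8K^2)\big),
$$
which is summable in $n$. Hence $\limsup Z_n\le3\delta$ almost surely, and $\limsup EZ_n^2\le9\delta^2$.

Let $X_n$ be the maximum of $\|L_{n,l}z\|^2$ over the degrees in the theorem. By Lemma 3.2, for $t\le n<2t$,
$$
X_n\mathbf 1_{\Omega_t}\le C_BZ_nT_t^{1/2}+\sum_{M\in\mathcal L_t}\mathbf 1_{F_M}Y_M. \tag{16}
$$
By Lemma 3.3 and the Borel–Cantelli lemma, almost surely for all large $t$ the event $\Omega_t$ occurs and none of the $F_M$ does. Lemma 3.4 then gives
$$
\limsup X_n\le C_B\delta(E\eta_1^2+1)^{1/2}\quad\text{almost surely}.
$$

The event $\Omega_t$ is independent of $X_n$, and $P(\Omega_t)\to1$. Taking expectations in (16), and using the Cauchy–Schwarz inequality with Lemmas 3.3 and 3.4, we obtain the same bound for $\limsup EX_n$.

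For large $n$ the maximum in the theorem is at most $2\delta^2+2X_n$. It remains to let $\delta\to0$ along a sequence. ∎

Let $\kappa(l)$ be the least $\mu$-measure of an arc of length $1/l$. Since $\kappa(l)\le1/l$, the case $B=0$ gives the following.

**COROLLARY 3.1.** *If $\mu$ is doubling, $Ey_1^2<\infty$, $l(n)\to\infty$ and $n\kappa(l(n))\to\infty$, then $\|\widehat f_{n,l(n)}-f\|^2\to0$ almost surely and in expectation.*

By the Christoffel function estimates for doubling weights [15], $1/\kappa(l)$ has the order of $K(l)$. The condition of the corollary is thus $K(l)/n\to0$, with no logarithmic factor.

Theorem 6 of the preprint [20] asserts that the trigonometric estimator has infinite risk under a uniform design. Its argument bounds the least singular value of the design matrix from above by a multiple of the minimal distance between nodes. That bound fails when there are more nodes than coefficients, since an additional node then cannot decrease the least singular value. The argument therefore does not apply in our range.

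## 4. Necessary conditions and exact criteria for consistency

In this section the errors are independent of the design and have a fixed distribution with mean zero and variance $\sigma_\eta^2\in(0,\infty)$, as in [18]. The degrees $l=l(n)$ are deterministic, with $\dim\mathcal P_{l(n)}\le n$. They need not be monotone.

**THEOREM 4.1.** *Let $\mu$ be doubling. If $\|\widehat f_{n,l(n)}-f\|\to0$ in probability for every $f$ with $\|f\|<\infty$, then*
$$
l(n)\to\infty,\qquad l(n)/n\to0,\qquad\liminf_{n\to\infty}n\kappa(l(n))>0 .
$$

*Proof.* The first assertion follows by taking an $f$ that lies in no $\mathcal P_l$.

Write $L_n=L_{n,l(n)}$ and $d=\dim\mathcal P_{l(n)}$. Taking $f=0$ shows that $\|L_n\eta\|\to0$ in probability. Let $G_n$ be the empirical Gram matrix of a basis of $\mathcal P_{l(n)}$ that is orthonormal for $\|\cdot\|$, and let $\tau_1,\ldots,\tau_d$ be its eigenvalues. The singular value decomposition of the design matrix gives orthonormal vectors $v_k\in\mathbb R^n$, depending only on the design, with
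$$
\|L_n\eta\|^2=\sum_k\frac{(v_k^T\eta)^2}{n\tau_k}.
$$
Since $E\operatorname{Tr}G_n=d$, the event $\operatorname{Tr}G_n\le2d$ has probability at least $1/2$. On it, at least $d/2$ of the $\tau_k$ are at most $4$. Hence the variable $\zeta_n=n^{-1}\sum_{\tau_k\le4}(v_k^T\eta)^2$ satisfies
$$
E\zeta_n\ge\sigma_\eta^2d/(4n),\qquad \zeta_n\le4\|L_n\eta\|^2,\qquad\zeta_n\le\|\eta\|_n^2 .
$$
The variables $\|\eta\|_n^2$ are uniformly integrable. Therefore $E\zeta_n\to0$, and $d/n\to0$.

For a square-integrable function $g$, let $L_ng$ be the fit to the values $g(x_i)$. Each $L_n$ is a continuous linear map from $L^2$ to the space of $L^2$-valued random variables with the topology of convergence in probability. By hypothesis and linearity, $L_ng\to g$ in this topology for every $g$. The Banach–Steinhaus theorem [19, Theorem 2.6] says that a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous. Thus
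$$
\|g_n\|\to0\quad\text{implies}\quad\|L_ng_n\|\to0\ \text{ in probability}. \tag{17}
$$

Suppose that $n\kappa(l)\to0$ along a subsequence. Along it, choose $r_n\to\infty$ with $nr_n^s\kappa(l)\to0$. Let $\theta^*$ be the centre of an arc of length $1/l$ and measure $\kappa(l)$.

In the trigonometric case put $p_n(\theta)=J_l(\theta-\theta^*)$, and let $Q_n$ be the set of points within distance $r_n/l$ of $\theta^*$. In the polynomial case add $J_l(\theta+\theta^*)$ to $p_n$, and add to $Q_n$ its mirror image. Then $p_n\in\mathcal P_l$. By (1) and (3),
$$
\|p_n\|^2\ge c\kappa(l),\qquad\mu(Q_n)\le Cr_n^s\kappa(l),\qquad
\int_{Q_n^c}p_n^2\,d\mu\le C\kappa(l)\sum_{k\ge0}(2^kr_n)^{s-4b}.
$$
Hence $g_n=p_n\mathbf 1_{Q_n^c}/\|p_n\|$ tends to zero in norm.

With probability tending to one, none of $\theta_1,\ldots,\theta_n$ lies in $Q_n$. On that event $L_ng_n=p_n/\|p_n\|$, which has norm one. This contradicts (17). ∎

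Suppose now that $x_1$ has a density $\varrho$ lying between two positive multiples of a finite product
$$
\prod_k|x-\xi_k|^{\alpha_k},\qquad\alpha_k>-1, \tag{18}
$$
with distinct points $\xi_k$. In the trigonometric case, $|x-\xi_k|$ is the distance on $\mathbb T$, and we put $\beta_k=\alpha_k$. In the polynomial case we include $\pm1$ among the $\xi_k$, with exponent zero if necessary. We then put $\beta_k=2\alpha_k+1$ at these two points and $\beta_k=\alpha_k$ at the others. Let $\beta$ be the largest of zero and the $\beta_k$.

**THEOREM 4.2.** *For a density of the form (18), the following are equivalent:*

(a) *$l(n)\to\infty$, $l(n)=o(n)$ and $l(n)^{1+\beta}=O(n)$;*

(b) *$\|\widehat f_{n,l(n)}-f\|\to0$ in probability for every $f\in L^2(\varrho)$;*

(c) *$\|\widehat f_{n,l(n)}-f\|\to0$ almost surely for every $f\in L^2(\varrho)$;*

(d) *$E\|\widehat f_{n,l(n)}-f\|^2\to0$ for every $f\in L^2(\varrho)$.*

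*In particular, if $\varrho$ is bounded away from zero and infinity, each of (b), (c), (d) is equivalent to (2).*

*Moreover, (c) and (d) remain true for random degrees, depending on the data in any way, that lie between two deterministic sequences satisfying (a).*

*Proof.* The density of $\mu$ is comparable to a product of powers, with exponents $\beta_k>-1$, of the distances to the points of a finite set $\Xi\subset\mathbb T$. Hence $\mu$ is doubling and $\kappa(l)=O(l^{-1-\beta})$. Theorem 4.1 shows that (b) implies (a). Each of (c) and (d) implies (b).

Let $l_n^+$ satisfy (a). An arc of length $1/l$ at distance at least $r/l$ from $\Xi$ has measure at least $c_\varrho r^\beta l^{-1-\beta}$, where $c_\varrho>0$ depends only on $\varrho$. We claim that for a suitable fixed $r$ this is at least $A/n$ for all large $n$ and all $l\le l_n^+$. If $\beta>0$, this follows from $(l_n^+)^{1+\beta}=O(n)$ on taking $r$ large. If $\beta=0$, it follows from $l_n^+=o(n)$.

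All other arcs of length $1/l$ meet a set of $O(r+1)$ points, spaced $1/(2l)$ apart around the points of $\Xi$. So for a fixed $B$ and all large $n$, every degree $1\le l\le l_n^+$ is admissible. Theorem 3.1 now gives (c), (d) and the assertion about random degrees. ∎

## 5. Conclusions

Under the assumptions of [18], the conditions (2) describe exactly the sequences of degrees for which least squares is $L^2$-consistent for all square-integrable regression functions. Almost sure and mean-square convergence require no further restriction on the degree and no higher moments. Any selection rule, such as cross-validation, inherits these properties if it searches between two sequences satisfying (2).

For polynomial regression with a Jacobi density proportional to $(1-x)^{\alpha_1}(1+x)^{\alpha_2}$, where $\alpha=\max(\alpha_1,\alpha_2)>-1/2$, the criterion is $l\to\infty$ and $l^{2\alpha+2}=O(n)$. For the Chebyshev density it is $l\to\infty$ and $l=o(n)$.

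For a general doubling design, with $l\to\infty$ and $l=o(n)$, the condition $\liminf n\kappa(l)>A$ is sufficient and the condition $\liminf n\kappa(l)>0$ is necessary. We have not closed this gap of a constant factor outside the class (18). The necessary conditions concern consistency for all $f\in L^2$, and a smaller class of regression functions may permit larger polynomial degrees. The proof of Lemma 2.3 is one-dimensional, and multivariate regression is not covered.
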